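# When Can Separate Audits Recover the Savings from Pairing?

Claude

*Autonomous unpublished manuscript*

## Abstract

A paired audit certifies a fine-tuning gain cheaply because task difficulty cancels within each anchor. We ask how much of this saving survives when two models are scored on the same IID anchors, but the auditor receives only two unordered lists of scores in $[0,1]$. We construct two finite-sample certificates that are valid under every joint law and still adapt to the hidden pairing. We then bound the cost of all such audits. Suppose the two scores differ by at most $\tau\le1/2$, their densities are at most 2, and the densities differ in $L^1$ by at most $k\ge8$ times the gain. As the target gain $\gamma$ tends to zero, the optimal anchor count at level $\delta\le0.1$ is $\gamma^{-2}L\min\{1,\tau k^2L\}$, where $L=\log(3/\delta)$, up to constants and one factor $\log(e/\tau)$. For fixed $k$ and $\delta$, this is the geometric mean of the usual paired and separate budgets. With $L^2$ in place of $L^1$, the paired order $\tau^2/\gamma^2$ is attained at fixed $k$ and $\delta$. A factor $\delta^{-2}$ is then unavoidable for $\delta\ge\sqrt\tau$, even against one known alternative. The upper bounds concern the mean term of a shift-robust audit. The lower bounds hold at every shift radius.

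## 1 Introduction

Fine-tuning often changes a language model's loss on a task much less than that loss varies across tasks. Anonymous (2026) exploits this to certify counterfactual post-training. Two frozen models are evaluated on shared task anchors, and a confidence bound is formed for their loss difference. That paper's baseline bounds each model separately and adds the two radii. If the per-anchor scores have standard deviations $\sigma_X,\sigma_Y$, its Corollary D.1 gives the leading budget ratio

$$\frac{(\sigma_X+\sigma_Y)^2}{\operatorname{Var}(X-Y)}.\tag{1}$$

The authors caution that (1) compares two constructions and gives no information bound for other separate methods.

One might expect such a bound to be routine. Marginal laws do not determine a coupling, so a separate audit seems obliged to prepare for the worst one. We ask: *how many anchors does the best audit need when it cannot match one model's scores to the other's?*

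The worst-coupling intuition fails. Two lists drawn on shared anchors have shared sampling fluctuations. If many anchors had very different scores under the two models, their empirical distributions would disagree in many places. The absence of such disagreement therefore bounds the variance of differences that the auditor never sees. The obstacle is that a real improvement also changes the histogram, and that change can resemble sampling noise.

**Contributions.**

- **Adaptive separate certificates.** Two confidence bounds use only the unordered lists and are valid for all bounded IID scores.
- **A square-root law.** For bounded densities and an $L^1$ constraint on their difference, we determine the small-gain minimax cost up to one logarithm. At fixed confidence and shape constraint, its coefficient is $\tau$, against $\tau^2$ for pairing and $1$ for added radii.
- **The price of confidence.** Under an $L^2$ constraint the paired order is attainable at fixed confidence, but the paired dependence on $\log(1/\delta)$ is not. As $\delta\to0$, added radii have nearly the optimal constant on laws with nearly uniform marginals.

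## 2 Related Work

**Paired and unordered comparisons.** Both audits in Anonymous (2026) use empirical Bernstein bounds (Maurer & Pontil, 2009). Wang et al. (2022) test equality of means from unordered paired samples. The closest recent work we know is *Two-sample testing with hidden pairing* (2026). It controls the level over all couplings and establishes the minimax detection rate $N^{-1/2}$ in kernel mean distance for bounded features. Our budgets have that same order in $N$. We determine how the coefficient can shrink with the hidden agreement, while keeping validity over all couplings.

**Broken samples.** Unordered lists are known to carry evidence about dependence (Bai & Hsing, 2005). Jiao et al. (2025) settle the threshold for distinguishing independence from a known joint law. They use correlated fluctuations of histograms and spectral features, and our certificates draw on the same phenomenon. Our null, however, contains every law without a gain, including laws that are tightly paired on nearly all anchors. Rejecting independence does not exclude these.

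**Anti-concentration.** Our first statistic is the interval distance used in density estimation and testing (Devroye & Lugosi, 2001; Diakonikolas et al., 2015). The small-ball estimate for the second follows Esseen (1968). The radius factor $1/\delta$ has a classical analogue in confidence intervals from one observation (Blachman & Machol, 1987). The lower bounds use Le Cam's comparison of mixtures.

## 3 Separate Certification Interface

Freeze a factual model and a candidate. Anchor $i$ yields scores $(X_i,Y_i)\in[0,1]^2$, the respective average losses over its edits. The $N$ pairs are IID with law $P$. Write

$$G=\mathbb E(X-Y),\qquad v=\mathbb E(X-Y)^2,\qquad L=\log(3/\delta).$$

Positive $G$ means that the candidate is better. The letters $c,C$ denote positive absolute constants.

A *separate audit* is a possibly randomized rule that sees only the multisets $\{X_i\}$ and $\{Y_i\}$. It is *valid* if it certifies with probability at most $\delta$ under every $P$ with $G\le0$. All further assumptions below concern power only.

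The shift-robust loss increase of Anonymous (2026) satisfies

$$\Psi(\rho)\le-G+\sqrt\rho\,(\sqrt{V_C}+\sqrt{V_F}),$$

where $V_C,V_F$ are the two models' nuisance variances. A lower confidence bound for $G$ can therefore replace the mean part of that paper's separate endpoint (D.1). Conversely, when losses do not depend on the edit, $\Psi(\rho)=-G$ and extra edits reveal nothing. Our lower bounds thus hold for every radius $\rho$ and every number of edits.

### 3.1 A certificate from interval counts

Give each of the $2N$ scores an independent uniform mark. Order the marked scores by value, breaking ties by mark. For a set $I$, let $D(I)$ be the number of $X$ scores in $I$ minus the number of $Y$ scores in $I$. Define

$$A_m=\max_{I_1,\dots,I_m}\sum_{j=1}^m|D(I_j)|,\qquad W=\min_{m\ge\lceil L\rceil+2}\frac{2A_m+m}{\sqrt m}.$$

The maximum runs over disjoint, possibly empty intervals of the marked order.

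**Proposition 1 (Interval certificate).** *For every $P$ and $N$, with probability at least $1-\delta$,*

$$G\ \ge\ \bar X-\bar Y-\frac{8\sqrt L\,W+4L}{N}.\tag{2}$$

The audit certifies when the right side is positive. It has no tuning parameter.

The reason is that large $v$ forces many pairs to straddle one threshold. Below that threshold, each such pair contributes to only one list. The resulting count fluctuations are unlikely to be cancelled in $m$ intervals at once.

### 3.2 A certificate from Fourier coefficients

Interval counts react fully whenever a pair straddles a boundary, however close its scores are. Smooth features avoid this cost. Freeze an integer $m\ge1$ and put

$$\psi(x)=m^{-1/2}\big(e^{\mathrm i\pi jx}\big)_{j=1}^m,\qquad T=\sum_i\psi(X_i)-\sum_i\psi(Y_i).$$

**Proposition 2 (Fourier certificate).** *There is an absolute constant $C_0\ge1$ such that, for every $P,N,m$, with probability at least $1-\delta$,*

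$$G\ \ge\ \bar X-\bar Y-\frac{C_0\sqrt L\,(\|T\|+1)}{\delta N}-\frac LN.\tag{3}$$

Appendix A proves both propositions.

## 4 Predicting the Cost of a Separate Audit

Call $q\in(0,1]$ a *crossing bound* if every initial segment of the marked order contains exactly one of $X,Y$ with probability at most $q$. Write $\|P_X-P_Y\|_1$ for the total variation norm, and $f_X,f_Y$ for the densities when they exist.

**Theorem 1 (Finite-budget power).** *Let $G>0$.*

1. *Suppose $\|P_X-P_Y\|_1\le kG$ and $q$ is a crossing bound. Then (2) certifies with probability at least $0.9$ once*
$$N\ge C\log(e/q)\left(\frac{k^2L^2q}{G^2}+\frac{kL}{G}\right).$$
2. *Suppose $\|f_X-f_Y\|_2\le kG$. Then (3), with $m=\lceil8C_0^2k^2L/\delta^2\rceil$, certifies with probability at least $0.9$ once*
$$N\ge C\left(\frac{k^4L^3v}{\delta^6G^2}+\frac{L}{\delta G}\right).$$

**Reading the shape parameter.** The ratio $k$ measures how far the histogram moves per unit of gain. Suppose $Y$ has the marginal law of $X-G$, under any coupling. Then the first shape condition holds with $k$ equal to the total variation of $f_X$ on $\mathbb R$. If $f_X$ is absolutely continuous on $\mathbb R$, the second holds with $k=\|f_X'\|_2$. Large shared atoms, as with binary losses, make $q$ large, and part 1 then promises no saving.

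## 5 From a Sufficient Budget to an Information Bound

For $r\in\{1,2\}$, let $\mathcal P_r(\gamma,\tau,k)$ consist of the laws satisfying

$$f_X,f_Y\le2,\qquad |X-Y|\le\tau\ \text{a.s.},\qquad G\ge\gamma,\qquad \|f_X-f_Y\|_r\le kG.$$

Thus $\mathcal P_2\subset\mathcal P_1$. Let $N_r(\gamma)$ be the least $N$ at which some valid separate audit has power at least $0.9$ throughout $\mathcal P_r$. Let $\underline\Gamma_r$ and $\overline\Gamma_r$ be the lower and upper limits of $\gamma^2N_r(\gamma)$ as $\gamma\downarrow0$. As in (1), range corrections vanish in this limit.

**Theorem 2 (Minimax cost of separate audits).** *Let $0<\tau\le1/2$, $k\ge8$, and $0<\delta\le0.1$.*

1. *Under the $L^1$ constraint,*
$$cL\min\{1,\tau k^2L\}\le\underline\Gamma_1\le\overline\Gamma_1\le CL\min\{1,\tau k^2L\log(e/\tau)\}.$$
2. *Under the $L^2$ constraint,*
$$c\min\{\tau^2/\delta^2,\tau\}\le\underline\Gamma_2\le\overline\Gamma_2\le Ck^4L^3\tau^2/\delta^6.$$
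3. *Let $z=\Phi^{-1}(1-3\delta)$. If $k^2z^2\ge128\lceil1/\tau\rceil$, then*
$$\underline\Gamma_1\ge(1-\tau^2/4)\,z^2/3.$$
*This remains true if power is required only when both densities are uniformly within $\eta$ of 1, for any fixed $\eta>0$.*

For fixed $k$ and $\delta$, the comparison as $\tau\downarrow0$ is as follows.

| Audit | Coefficient of $\gamma^{-2}$ |
|---|---|
| Paired empirical Bernstein | $O(\tau^2)$ |
| Best separate audit on $\mathcal P_2$ | $\Theta(\tau^2)$ |
| Best separate audit on $\mathcal P_1$ | $\Omega(\tau)$ and $O(\tau\log(e/\tau))$ |
| Sum of two marginal radii | $\Theta(1)$ |

The last row holds because a density bounded by 2 has variance at least $1/48$.

**When adding radii is right.** Uniform marginals have $(\sigma_X+\sigma_Y)^2=1/3$. Added empirical Bernstein radii then have coefficient $(1+o(1))\frac23\log(1/\delta)$ as $\delta\to0$. Since $z^2\sim2\log(1/\delta)$, part 3 matches this constant up to the factor $1-\tau^2/4$.

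**An oracle also pays for confidence.** The next bound applies to an auditor who is told the alternative exactly. No amount of pilot information about that law can avoid it.

**Theorem 3 (One known alternative).** *For each $\tau\in(0,1/2]$ there are laws $P^\gamma\in\mathcal P_2(\gamma,\tau,4)$, defined for small $\gamma$, with the following property. For $\delta\le0.1$, let $N^\circ(\gamma)$ be the least size of a valid separate audit with power at least $0.9$ at $P^\gamma$ alone. Then*

$$c\min\{\tau^2/\delta^2,\tau\}\le\liminf_{\gamma\downarrow0}\gamma^2N^\circ\le\limsup_{\gamma\downarrow0}\gamma^2N^\circ\le64\tau^2/\delta^2.$$

For $\delta\ge\sqrt\tau$, the coefficient is therefore exactly of order $\tau^2/\delta^2$. A paired audit needs only $O(\tau^2L)$.

Both theorems rest on one construction. Under a null law, a few anchors exchange low and high scores symmetrically. Their sampling noise moves the two histograms just as a real change made of small per-anchor steps would. Appendix C makes the two explanations asymptotically indistinguishable.

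## 6 Discussion and Conclusion

The ratio (1) combines two resources: evaluating both models on the same anchors, and knowing which scores belong together. For small gains in $\mathcal P_2$, at fixed $k$ and $\delta$, the first resource alone gives the paired order. In $\mathcal P_1$, each resource saves a factor of about $1/\tau$.

Two gaps remain. We do not know whether the factor $\log(e/\tau)$ is necessary, and the minimax dependence on $k$ and $\delta$ in $\mathcal P_2$ is undetermined. The lower bounds are asymptotic in $\gamma$. The certificates have large constants, have not been tested on model outputs, and leave the sensitivity term of a robust audit unchanged.

## Appendix

We use three standard inequalities (Boucheron et al., 2013; Massart, 1990).

- **Bernstein.** A sum of $N$ IID centered variables, bounded in absolute value by 2 and with variance at most $\sigma^2$, exceeds $\sqrt{2N\sigma^2x}+2x/3$ with probability at most $e^{-x}$.
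- **Chernoff.** A $\mathrm{Bin}(N,p)$ variable is below $Np-\sqrt{2Npx}$ with probability at most $e^{-x}$.
- **DKW.** The cumulative counting function of $n$ IID real observations deviates from its mean by more than $\sqrt{nx/2}$ somewhere with probability at most $2e^{-x}$.

If a score $X$ has distribution function $F$ and mark $U$, then $F(X-)+U\{F(X)-F(X-)\}$ is uniform and nondecreasing in the marked order. Hence DKW applies to marked scores, and any marked law can be cut into consecutive intervals of equal mass.

## A Proofs for the Certificates

### A.1 Proof of Proposition 1

**Lemma 1.** *Let $(n_1,\dots,n_m)$ be multinomial with $n\ge1$ trials and $m\ge2$ equally likely cells. For any integers $c_1,\dots,c_m$,*

$$\Pr\Big\{2\sum_j|n_j-c_j|+m\le\tfrac14\sqrt{mn}\Big\}\le1.5\,e^{-(m-1)}.$$

*Proof.* Every atom of a $\mathrm{Poisson}(\lambda)$ law has mass at most $1/(2\sqrt\lambda)$. Indeed, $\lambda^{j+1/2}e^{-\lambda}/j!$ is maximal at $\lambda=j+\frac12$. The maximum is $(2e)^{-1/2}$ for $j=0$. For $j\ge1$, Stirling's inequality bounds it by $\sqrt{3/(4\pi)}$.

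Now put $\lambda=n/m$. The multinomial is a vector of independent $\mathrm{Poisson}(\lambda)$ variables conditioned to sum to $n$. The conditioning event has probability at least $1/(e\sqrt n)$. Each multinomial atom therefore has mass at most $e\sqrt n\,(2\sqrt\lambda)^{-m}$.

Put $b=\sqrt{mn}/4$. An outcome is determined by its first $m-1$ coordinates. For outcomes in the event, the unit cubes centered at these coordinates have disjoint interiors and lie in an $\ell_1$ ball of radius $b/2$. There are thus at most $b^{m-1}/(m-1)!$ such outcomes. Multiplying the two bounds gives

$$\frac e2\sqrt m\;8^{-(m-1)}\frac{m^m}{m!}\le\frac{e^2}{2\sqrt{2\pi}}\Big(\frac e8\Big)^{m-1}\le1.5\,e^{-(m-1)}.\qquad\square$$

*Proof of Proposition 1.* The case $v=0$ is immediate. Otherwise use

$$\int_0^1\{\Pr(X\le t<Y)+\Pr(Y\le t<X)\}\,dt=\mathbb E|X-Y|\ge v.$$

For some deterministic $t$, one of the two events has probability $p\ge v/2$. Since $W$ and $v$ are symmetric in the lists, we may take it to be $\{X\le t<Y\}$ when bounding $v$. Let $\mathcal I$ index the pairs in this event, and put $n=|\mathcal I|$.

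For each $m$, cut the marked values at most $t$ into intervals $I_1,\dots,I_m$ of equal probability under the law of marked $X$ given $X\le t<Y$. Condition on $\mathcal I$ and on all marked pairs outside it. No $Y_i$ with $i\in\mathcal I$ lies in any $I_j$. Hence $D(I_j)=n_j-c_j$, where the $c_j$ are fixed and $(n_j)$ is a uniform multinomial with $n$ trials.

Lemma 1 and a union bound over $m\ge\lceil L\rceil+2$ show that $\sqrt n\le4W$, except with probability at most $1.5e^{-L}/(e-1)<\delta/3$. This inequality is trivial when $n=0$.

Chernoff's inequality gives $\sqrt{Np}\le\sqrt n+\sqrt{2L}$, except with probability $\delta/3$. Outside one more event of probability $\delta/3$, Bernstein's inequality gives

$$N(\bar X-\bar Y-G)\le2\sqrt{NpL}+\tfrac23L\le8\sqrt L\,W+\big(2\sqrt2+\tfrac23\big)L.\qquad\square$$

### A.2 Proof of Proposition 2

**Lemma 2.** *Let $U_i$ be IID vectors in $\mathbb R^d$ with $\|U_i\|\le2$ and $b^2=\mathbb E\|U_1\|^2>0$. For $S=\sum_{i\le N}U_i$ and $r\ge0$,*

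$$\Pr(\|S\|\le r)\le\frac{C(r+1)}{b\sqrt N}.$$

*Proof.* We may assume $r\ge4$. Put $\mu=\|\mathbb EU_1\|$ and $\sigma^2=b^2-\mu^2$.

Suppose first that $\mu^2>b^2/2$. If $r\ge N\mu/2$, the bound is trivial. Otherwise Chebyshev's inequality bounds the probability by $4/N\le8/(b\sqrt N)$.

Now suppose $\sigma^2\ge b^2/2$. Let $g$ be a standard Gaussian vector, let $\chi$ be the characteristic function of $U_1$, and put $\tilde U=(U_1-U_2)/r$. Then

$$\Pr(\|S\|\le r)\le\sqrt e\,\mathbb Ee^{-\|S\|^2/(2r^2)}\le\sqrt e\,\mathbb E_g|\chi(g/r)|^N\le\sqrt e\,\mathbb E_g\exp\Big\{-\tfrac N2\mathbb E_{\tilde U}\big(1-\cos\langle g,\tilde U\rangle\big)\Big\}.$$

We have $\|\tilde U\|\le1$ and $\frac N2\mathbb E\|\tilde U\|^2=N\sigma^2/r^2=:\Lambda$. Apply Jensen's inequality under the law of $\tilde U$ reweighted by $\|\tilde U\|^2$. The last Gaussian expectation is at most

$$\sup_{0<x\le1}\int\varphi(y)\exp\{-\Lambda(1-\cos xy)/x^2\}\,dy,$$

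where $\varphi$ is the standard normal density.

On the period centered at $2\pi j/x$, we have $(1-\cos xy)/x^2\ge2(y-2\pi j/x)^2/\pi^2$. That period contributes at most $C\Lambda^{-1/2}$ times the maximum of $\varphi$ on it. The periods have length at least $2\pi$, so these maxima have a bounded sum. The total is at most $Cr/(\sigma\sqrt N)$. $\square$

*Proof of Proposition 2.* Let $\omega=e^{\mathrm i\pi(x-y)}$. For each $j\ge1$,

$$2|x-y|\le|1-\omega|\le|1-\omega^{j-1}|+|1-\omega^j|.$$

Squaring and averaging over $j\le m$ gives the first inequality in

$$|x-y|\le\|\psi(x)-\psi(y)\|\le\pi m|x-y|.\tag{4}$$

The second follows from $|1-\omega^j|\le\pi j|x-y|$.

Apply Lemma 2 to $U_i=\psi(X_i)-\psi(Y_i)$, for which $b^2\ge v$. With probability at least $1-\delta/2$, it gives $\sqrt{Nv}\le2C(\|T\|+1)/\delta$. Substituting this into Bernstein's inequality with $x=L$ proves (3). $\square$

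## B Proof of Theorem 1

Since $G=\int(x-\frac12)\,d(P_X-P_Y)$, either shape condition forces $k\ge2$.

**Interval certificate.** Let $\mathcal E$ be the supremum of $|D(I)-\mathbb ED(I)|$ over initial segments $I$. Cut the marked order into $J=\lceil1/q\rceil$ cells of equal mass under the average of the two marked marginals. Each cell has mass at most $2q$ under either marginal.

Put $x=\log(100J)$. Apply two-sided Bernstein bounds to $D$ at the $J$ cell boundaries, where each summand has variance at most $q$. Apply them also to the $2J$ cell counts. Finally apply DKW within each cell of each list, conditionally on its count. The total failure probability is at most $10Je^{-x}=0.1$.

Outside these failures, every cell count is at most $C(Nq+x)$. An initial segment consists of whole cells followed by part of one cell, so

$$\mathcal E\le C(\sqrt{Nqx}+x).\tag{5}$$

Every interval is a difference of two initial segments, so $A_m\le NkG+2m\mathcal E$. Integrating over thresholds gives $N|\bar X-\bar Y-G|\le\mathcal E$. With $m=\lceil1024k^2L\rceil$, the right side of (2) is at least

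$$G-16kG\sqrt{L/m}-\frac{\mathcal E+8\sqrt{Lm}\,(4\mathcal E+1)+4L}{N}\ \ge\ \frac G2-\frac{CkL(\mathcal E+1)}N.$$

By (5), this is positive at the stated budget.

**Fourier certificate.** Bessel's inequality on $[0,2]$ gives $\|\mathbb ET\|\le NkG\sqrt{2/m}$. By (4) and Chebyshev's inequality, with probability at least $0.9$ both

$$\|T-\mathbb ET\|\le\pi m\sqrt{20Nv}\quad\text{and}\quad\bar X-\bar Y\ge G-\sqrt{20v/N}.$$

For the chosen $m$, the right side of (3) is then at least

$$\frac G2-\frac{Cm}{\delta}\sqrt{\frac{Lv}N}-\frac{CL}{\delta N}.$$

This is positive at the stated budget. $\square$

## C Information Bounds: Construction and Proofs

### C.1 Laws with small per-anchor changes

Put $h=\lceil1/\tau\rceil$ and $M=2h\ge4$. Divide $[0,1]$ into $M$ equal cells. An $M\times M$ probability table $w$ defines a law: choose $(i,j)$ with probability $w_{ij}$, then draw $X$ and $Y$ independently and uniformly from cells $i$ and $j$.

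Let $a,b$ be the vectors of cell counts in the two lists. Given $(a,b)$, the law of the two multisets does not depend on $w$. On these laws, every separate audit is therefore a randomized function of $(a,b)$.

Fix $\epsilon\in(0,1/6]$. Let $w^0$ be the symmetric tridiagonal table with entries $\epsilon/M$ next to the diagonal and row sums $1/M$. For $i\le h$, put $i'=M+1-i$ and

$$u_i=e_{i'}-e_i,\qquad\ell_i=\frac{i'-i}M,\qquad H_i=\frac12\sum_{j=i}^{i'-1}\big(e_{j+1}e_j^\top-e_je_{j+1}^\top\big).$$

The row and column sums of $H_i$ are $u_i/2$ and $-u_i/2$. For $\xi\in\mathbb R^h$, define

$$w_N(\xi)=w^0+N^{-1/2}\sum_i\xi_iH_i.$$

For fixed $\xi$ and large $N$, this is a probability table with $|X-Y|\le2/M\le\tau$. Both densities converge uniformly to 1, and

$$G=\frac{\langle\ell,\xi\rangle}{\sqrt N},\qquad\|f_X-f_Y\|_1=\frac{2\|\xi\|_1}{\sqrt N},\qquad\|f_X-f_Y\|_2=\frac{\sqrt{2M}\,\|\xi\|_2}{\sqrt N}.\tag{6}$$

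The $\ell_i$ decrease, so for $m\le h$,

$$\frac1m\sum_{i\le m}\ell_i^2\ge\frac1h\sum_{i\le h}\ell_i^2=\frac{1-M^{-2}}3\ge\frac14.\tag{7}$$

Let $P^\gamma$ have table $w^0+\gamma\sum_i\ell_iH_i/\|\ell\|_2^2$, with $\epsilon=1/6$. Its gain is $\gamma$, and

$$\|f_X-f_Y\|_2/G=\sqrt{12/(1-M^{-2})}<4.$$

Hence $P^\gamma\in\mathcal P_2(\gamma,\tau,4)$ for small $\gamma$. It converges in total variation to a law with zero gain. Any sequence of valid audits with power $0.9$ at $P^\gamma$ must therefore have $N\to\infty$ as $\gamma\to0$.

### C.2 Sampling noise imitates a real change

Take valid separate audits along any sequence $N\to\infty$. Let $\pi_N(\xi)$ be their certification probability under $w_N(\xi)$. Whenever a table below has a negative entry, replace it by $w^0$.

**Lemma 3.** *Fix $m\le h$, $0<s^2\le(1-3\epsilon)/h$, and $\theta\in\mathbb R^h$ with $\langle\ell,\theta\rangle\le0$. Let $\xi_1,\dots,\xi_m$ be IID $\mathcal N(0,s^2)$, with the other coordinates of $\xi$ zero. Then*

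$$\limsup_N\mathbb E\,\pi_N(\theta+\xi)\le\delta.$$

*Proof.* **The null mixture.** Put $B=\sum_{i\le m}u_iu_i^\top$. With $\zeta_i$ IID $\mathcal N(0,s^2/4)$, define

$$\tilde w_N(\zeta)=w_N(\theta)-\frac{s^2}2B+N^{-1/2}\sum_{i\le m}\zeta_i\operatorname{diag}(u_i).$$

The second term moves mass from entries $(i,i),(i',i')$ to entries $(i,i'),(i',i)$. The limiting diagonal entries remain at least $\epsilon/M$. Both added terms are symmetric, so the gain is $\langle\ell,\theta\rangle/\sqrt N\le0$. The audit thus certifies with probability at most $\delta$ under this mixture.

**Equal Gaussian limits.** Put

$$S=N^{-1/2}\{(a+b)/2-N\mathbf 1/M\},\qquad d=N^{-1/2}(a-b).$$

Under a symmetric table $w$ with uniform margins, these vectors are uncorrelated. Their covariance matrices are

$$\tfrac12(I/M+w)-\mathbf 1\mathbf 1^\top/M^2\quad\text{and}\quad2(I/M-w).$$

Call them $\Sigma_S,\Sigma_d$ when $w=w^0$. For fixed $\xi$ and $\zeta$, the central limit theorem gives independent Gaussian limits:

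| Table | Limit of $S$ | Limit of $d$ |
|---|---|---|
| $w_N(\theta+\xi)$ | $\mathcal N(0,\Sigma_S)$ | $\mathcal N(\sum(\theta_i+\xi_i)u_i,\ \Sigma_d)$ |
| $\tilde w_N(\zeta)$ | $\mathcal N(\sum\zeta_iu_i,\ \Sigma_S-s^2B/4)$ | $\mathcal N(\sum\theta_iu_i,\ \Sigma_d+s^2B)$ |

After averaging over $\xi$ or $\zeta$, both rows become

$$\mathcal N(0,\Sigma_S)\otimes\mathcal N\Big(\sum\theta_iu_i,\ \Sigma_d+s^2B\Big).$$

**Total variation.** Delete the last coordinates of $a$ and $b$. The result is a sum of IID vectors in $\mathbb Z^{2M-2}$. The increments from tridiagonal entries include zero and generate this lattice. Indeed, their differences include $(e_j-e_{j+1},0)$ and $(0,e_j-e_{j+1})$, with $e_M=0$.

For fixed $\xi$ or $\zeta$, these increments have probabilities bounded below for large $N$. The increment's characteristic function therefore satisfies $|\chi_N(t)|\le e^{-\kappa\|t\|^2}$ on $[-\pi,\pi]^{2M-2}$, with $\kappa>0$ independent of $N$.

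Add an independent uniform point of the unit cube to the counts, then center and divide by $\sqrt N$. Fourier inversion and dominated convergence show that the resulting density converges pointwise to its Gaussian limit. Scheffé's lemma gives convergence in $L^1$. Dominated convergence preserves this after averaging over $\xi$ or $\zeta$.

The added uniform point does not change total variation distances between lattice laws. The two mixture laws of $(a,b)$ are therefore at distance $o(1)$, which proves the lemma. $\square$

### C.3 Proof of Theorem 3

**Lower bound.** Take $\epsilon=1/6$ and valid audits with power $0.9$ at $P^\gamma$. Suppose $\gamma\sqrt N\to g<\infty$ along a sequence, and put $\xi^*=g\ell/\|\ell\|_2^2$.

Up to $o(N^{-1/2})$, the table $w_N(\xi^*+xe_1)$ differs from that of $P^\gamma$ by $\pm x/(2\sqrt N)$ in $2(M-1)$ entries. Each of these entries tends to $1/(6M)$. Hence $N$ times their $\chi^2$ divergence is at most $3M^2x^2+o(1)$.

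By Pinsker's inequality, the laws of the $N$ pairs are within total variation $\sqrt{3/2}\,M|x|+o(1)$. Consequently,

$$\liminf_N\pi_N(\xi^*+xe_1)\ge\tfrac12\qquad\text{for }|x|\le\tfrac1{4M}.$$

Put $y=g/\ell_1$. Apply Lemma 3 with $m=1$ and $\theta=\xi^*-ye_1$, for which $\langle\ell,\theta\rangle=0$. For standard normal $Z$ and every $0<s^2\le1/M$, Fatou's lemma gives

$$\delta\ge\tfrac12\Pr\{|sZ-y|\le1/(4M)\}.$$

If $y<1/(4M)$, letting $s\downarrow0$ gives a contradiction. If $1/(4M)\le y\le M^{-1/2}$, taking $s=y$ gives $\delta\ge\varphi(2)/(4My)$. Thus $y^2\ge c\min\{(M\delta)^{-2},M^{-1}\}$. Since $\ell_1\ge3/4$ and $M\le4/\tau$, the lower bound follows.

**Upper bound.** Take $N=\lceil64\tau^2/(\delta\gamma)^2\rceil$, and certify when

$$\Big|\sum_iX_i-\sum_iY_i-N\gamma\Big|\le4\tau\sqrt N.$$

Chebyshev's inequality gives power at least $15/16$ at $P^\gamma$. The acceptance interval lies above $t=N\gamma/2$, and $t\to\infty$ as $\gamma\to0$.

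Under a null law, let $\sigma_N$ be the standard deviation of the sum. If $\sigma_N\le t\sqrt\delta$, Chebyshev's inequality gives level $\delta$.

Otherwise the Berry–Esseen error is at most $C/\sigma_N=o(1)$, uniformly over these null laws. A normal density with nonpositive mean is at most $\varphi(1)/t$ above $t$. The acceptance probability is therefore at most

$$8\tau\sqrt N\,\varphi(1)/t+o(1)\le\delta/2+o(1).$$

So the audit is valid for small $\gamma$. $\square$

### C.4 Proof of Theorem 2

**Upper bounds.** In both classes, $v\le\tau^2$. A pair separated at the value $t$ has $|X-t|\le\tau$, so $\min\{1,4\tau\}$ is a crossing bound. Theorem 1 now gives the upper bounds involving $\tau$. By Hoeffding's inequality, the rule $\bar X-\bar Y>\sqrt{2L/N}$ gives $\overline\Gamma_1\le CL$.

**Lower bounds.** The lower bound in part 2 follows from Theorem 3. For parts 1 and 3, set

$$m=\min\big\{h,\ \max\{1,\lfloor k^2z^2/128\rfloor\}\big\},\qquad s^2=\frac{1-3\epsilon}h,\qquad\lambda^2=\sum_{i\le m}\ell_i^2.$$

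Suppose that $\gamma\sqrt{N_1(\gamma)}\le s\lambda z$ along a sequence $\gamma\to0$, and take the corresponding audits.

Draw $\xi$ as in Lemma 3. Decompose $\xi/s$ into its coordinate $Z=\langle\ell,\xi\rangle/(s\lambda)$ and an orthogonal remainder $R$. These are independent, $Z$ is standard normal, and $\mathbb E\|R\|^2=m-1$. By Markov's inequality, the event

$$\{Z\ge z,\ \|R\|^2\le2m\}$$

has probability at least $3\delta/2$.

On this event, (6) gives $G\ge\gamma$. If $m\le k^2z^2/128$, then (6) and (7) also give

$$\frac{\|f_X-f_Y\|_1}{G}\le\frac{2\sqrt m\,(Z+\sqrt{2m})}{\lambda Z}\le4\Big(1+\frac{\sqrt{2m}}z\Big)\le4+\frac k2\le k.$$

Otherwise $m=1$, and the ratio is $2/\ell_1\le k$.

For every $\xi$ in the event, the law $w_N(\xi)$ thus eventually belongs to $\mathcal P_1$. Fatou's lemma yields

$$\liminf_N\mathbb E\,\pi_N(\xi)\ge0.9\cdot\tfrac32\delta>\delta,$$

contradicting Lemma 3 with $\theta=0$. Hence $\underline\Gamma_1\ge s^2\lambda^2z^2$. Letting $\epsilon\downarrow0$ and using (7),

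$$\underline\Gamma_1\ge\frac{1-\tau^2/4}{3}\cdot\frac mh\cdot z^2.$$

For $\delta\le0.1$ we have $z^2\ge cL$, and so $m/h\ge c\min\{1,\tau k^2L\}$. This proves part 1.

Under the hypothesis of part 3, $m=h$. Every alternative used in the argument has densities converging uniformly to 1, which proves the last assertion as well. $\square$
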